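\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RV}{\operatorname{RV}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\title{The Price of Beating LOCO: Sharp Limits on the Relative Efficiency of Model-agnostic Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Zheng and Raskutti compare feature importance estimators by their relative variability. They show that the Generalized Covariance Measure (GCM) is up to four times as efficient as Leave-One-Covariate-Out (LOCO) in the linear model, although it misses some non-linear effects entirely. We determine how much of this gain any method can keep without such a failure. We allow every estimator, of any importance score, that is uniformly root-$n$ consistent when the fitted regressions have error $n^{-a}$. At the usual rate $a=1/4$, none of the gain can be kept. An estimator that is $\lambda>1$ times as efficient as LOCO on weak linear signals has efficiency at most $\tau^{\sqrt\lambda-1-o(1)}$ at some additive signals of LOCO importance $\tau\to0$. The estimator $\mathrm{LOCO}+|\mathrm{GCM}|^{2/\sqrt\lambda}$ attains this exponent. The best worst-case efficiency relative to LOCO is $16a^2$ for $1/4\le a<1/2$ and drops to zero for $a<1/4$. We also find the exact constant and exponent for every learner rate and every H\"older class. With learners of minimax accuracy the constant is $\{8s/(4s+d)\}^2$, and for a known design a multiscale GCM statistic approaches it.
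\end{quotation}

\section{Introduction}

Model-agnostic feature selection usually proceeds by estimating an importance score with black-box regressions and comparing the estimate with its standard error. Different methods estimate different scores, so their variances cannot be compared directly. Zheng and Raskutti~\cite{ZR} compare the ratio of standard deviation to mean instead. They compute the resulting asymptotic relative efficiency (ARE) of the Generalized Covariance Measure (GCM)~\cite{SP} with respect to Leave-One-Covariate-Out (LOCO)~\cite{Lei,Wil}.

In the linear model their ARE exceeds $1$, and it tends to $4$ as the signal weakens. For an even function of a symmetric feature it is $0$. They close by asking for a GCM-based statistic with a better compromise on Type II error. How much of the factor $4$ can a method keep if it must remain competitive with LOCO on non-linear signals?

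To state the answer, consider the model
\[
Y=f_0(X_1,\dots,X_p)+\epsilon ,
\]
and let $\tau=E\{f_0(X)-E[Y\mid X_{-j}]\}^2$ be the LOCO importance of feature $j$. Both GCM and LOCO are uniformly root-$n$ consistent when the fitted regressions have error $n^{-1/4}$. Take any importance estimator with this property, and suppose that its efficiency relative to LOCO on weak linear signals is $\lambda>1$. We prove that there are additive models with $\tau\to0$ at which its efficiency is at most
\begin{equation}\label{headline}
\tau^{\sqrt\lambda-1-o(1)} ,
\end{equation}
and that the exponent is sharp for every $\lambda\in(1,4]$. Thus any constant gain in the linear model costs a polynomial loss elsewhere. A uniform gain requires faster learners or restrictions on $f_0$, and we compute exactly how much faster learners and smoothness can give.

Section~\ref{sec:frame} defines the class of estimators. Section~\ref{sec:main} treats linear, additive and single index models. Section~\ref{sec:ext} removes all structure from $f_0$ and characterizes LOCO, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

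\subsection{Related work}

The closest work is~\cite{ZR}, which evaluates the criterion for particular estimators. We know of no earlier bound on it that holds for all importance scores. The inverse squared relative variability is the approximate Bahadur slope of a Wald statistic~\cite{Bah}. Such statistics can be changed at will by transforming the parameter~\cite{LW}. Our results show that uniform root-$n$ consistency puts an exact limit on this freedom, and on every other way of changing the score.

Niu et al.~\cite{Niu} prove that the GCM test is optimal against local partially linear alternatives. Our elementary Theorem~\ref{thm:lin} is an analogue for relative variability. The degeneracy of LOCO under the null is studied in~\cite{Wil,VW,Hud}, and GCM is applied to transformed features in~\cite{SP,PCM}. Trade-offs of a similar flavor are known for superefficient estimators~\cite{BL} and for the local power of omnibus tests~\cite{Jan}.

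\paragraph{Functional estimation}
We model learners as Balakrishnan, Kennedy and Wasserman~\cite{BKW} do. Their lower bounds concern the rate for a given functional. Here the functional is arbitrary, the rate is always $n^{-1/2}$, and the bound concerns the asymptotic variance at fixed alternatives. We borrow three tools. Integrating the Cram\'er--Rao inequality goes back to~\cite{HL}. Hiding a random regression function in the noise variance comes from lower bounds for variance estimation~\cite{WBCL,Shen,AL}. The one-step and U-statistic estimators of a squared norm are classical~\cite{BR,Lau,BKW}. Two familiar rate phenomena, the elbow $s=d/4$ of~\cite{BR} and the testing exponent $2s/(4s+d)$ of~\cite{IS}, reappear below in efficiency \emph{constants}.

\subsection{Our contributions}

\begin{itemize}
\item We find the sharp trade-off between efficiency in the linear model and worst-case efficiency over a H\"older class, for every learner rate (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Interactions are allowed. The lower bound assumes neither smoothness of the score nor asymptotic normality.
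\item We construct a multiscale GCM statistic that matches this bound when the design is known. For monotone additive effects and smooth single index models, its efficiency can be made arbitrarily close to $4$, uniformly and with no correlation condition (Theorem~\ref{thm:shape}).
\item For unrestricted regression functions we prove \eqref{headline} and a jump in the optimal efficiency at the learner rate $n^{-1/4}$ (Theorem~\ref{thm:free}). At that rate, LOCO is to first order the only optimal score (Theorem~\ref{thm:unique}).
\end{itemize}

\section{Comparison of arbitrary importance estimators}\label{sec:frame}

\subsection{Root-$n$ estimators and relative efficiency}

Fix a feature $j$ and a design $P_X$ on $[0,1]^p$ whose density is bounded above and away from zero. The features may be dependent. Write $\|\cdot\|$ for the norm of $L^2(P_X)$, and put $\tilde w=w-E[w(X)\mid X_{-j}]$. Let $\cP$ consist of the laws with
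\[
Y=f_0(X)+\epsilon,\qquad |f_0|\le1,\qquad \epsilon\sim N(0,\sigma^2)\text{ independent of }X,\qquad \sigma^2\in[1/2,1].
\]
We identify a law with the pair $(f_0,\sigma^2)$. Put
\[
g_0=E[Y\mid X_{-j}],\qquad h_0=E[X_j\mid X_{-j}],\qquad \tau=\|\tilde f_0\|^2,\qquad \theta=E[\tilde X_j\tilde f_0].
\]
Thus $\tau$ and $\theta$ are the LOCO and GCM parameters. A law with $\tau>0$ is an \emph{alternative}.

Fix $s>0$ and a set $S\ni j$ of $d$ features. Let $\cF_s$ be the set of functions $g(x_{-j})+f_S(x_S)$ that are bounded by $1$ and have H\"older norm $\|f_S\|_{C^s}\le1$. The function $g$ is otherwise arbitrary. Let $\cP_s\subset\cP$ be the laws with $f_0\in\cF_s$. The case $d=1$ is the additive model in Theorem~4 of~\cite{ZR}, and $d>1$ allows interactions.

Fix a \emph{learner rate} $a\in(0,1/2)$. Fitted regressions $(\hat f,\hat g,\hat h)$, the last two being functions of $x_{-j}$, are \emph{admissible} at $P$ if they are bounded by $1$ and
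\[
\max\{\|\hat f-f_0\|,\ \|\hat g-g_0\|,\ \|\hat h-h_0\|\}\le n^{-a}.
\]
We regard them as trained on separate data and condition on them. An estimator $T=(T_n)_{n\ge2}$ is any function of these fits and of $n$ independent observations. It may depend on $P_X$, $a$ and $s$.

\begin{definition}[Root-$n$ importance estimator]\label{def:root}
An estimator $T$ is \emph{root-$n$ on} $\cA\subset\cP$ if there are a constant $C_T$ and a score $\psi:\cA\to\mathbb R$, vanishing whenever $\tau=0$, such that
\[
E_P\{T_n-\psi(P)\}^2\le C_T/n
\]
for all $n$, all $P\in\cA$ and all fits admissible at $P$.
\end{definition}

\begin{definition}[Efficiency relative to LOCO]
Let $v_T(P)=\limsup_n\sup n\Var_P(T_n)$, where the supremum is over admissible fits. At an alternative $P$, put
\[
\RV_T(P)=\frac{\sqrt{v_T(P)}}{|\psi(P)|},\qquad
\RV^2_{loco}(P)=\frac{\Var(\tilde f_0^2)+4\sigma^2\tau}{\tau^2},\qquad
e_T(P)=\frac{\RV^2_{loco}(P)}{\RV_T^2(P)} .
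\]
We set $\RV_T(P)=\infty$ if $\psi(P)=0$.
\end{definition}

The formula for $\RV_{loco}$ is that of~\cite{ZR}. Since $E_PT_n\to\psi(P)$, the quantity $e_T$ is their ARE of $T$ with respect to LOCO. Because $|\tilde f_0|\le2$,
\begin{equation}\label{locoRV}
4\sigma^2/\tau\le \RV^2_{loco}\le 8/\tau .
\end{equation}

Some requirement like Definition~\ref{def:root} is needed before one can optimize the ARE. Replacing $T$ by $|T|^\delta$ multiplies the efficiency by $\delta^{-2}$, but makes the estimator erratic near the null. The definition asks that the error have order $n^{-1/2}$ at every signal strength.

\subsection{GCM and LOCO}

The two estimators compared in~\cite{ZR} are
\[
\hat\theta=\frac1n\sum_{i=1}^n\{X_{ij}-\hat h(X_{i,-j})\}\{Y_i-\hat g(X_{i,-j})\},\qquad
\hat\tau=\frac1n\sum_{i=1}^n\Big[\{Y_i-\hat g(X_{i,-j})\}^2-\{Y_i-\hat f(X_i)\}^2\Big].
\]
Both are root-$n$ on $\cP$ when $a\ge1/4$ (Lemma~\ref{lem:basic}). When $a<1/4$ we use $\hat\theta$ only with a known design, and then take $\hat h=h_0$.

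\subsection{Multiscale GCM}\label{sec:multi}

This statistic uses more transformations of the feature when the signal is weaker. It requires $P_X$ and the single fit $\hat f$. Let $R_k=2^{-k}$ for $k\ge0$, and let $V_k$ be a finite-dimensional subspace of $\{w\in L^2(P_X):E[w\mid X_{-j}]=0\}$, with orthogonal projection $\Pi_k$.

If $\phi$ is the vector of an orthonormal basis of $V_k$, then $\vartheta=E[\phi(X)Y]$ lists the GCM parameters of its coordinates. Put $Q_k=|\vartheta|^2=\|\Pi_k\tilde f_0\|^2$, and
\[
\hat\vartheta=\int\phi\hat f\,dP_X,\qquad \xi_i=\hat\vartheta+\phi(X_i)\{Y_i-\hat f(X_i)\}.
\]
Given $b>0$, estimate $Q_k$ by
\[
\hat Q_k=\begin{cases}\frac1{n(n-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle&\text{if }R_k^{-2b}n^{-1}\le n^{-2a},\\[2pt]
2\langle\hat\vartheta,\bar\xi\rangle-|\hat\vartheta|^2&\text{otherwise.}\end{cases}
\]
Given $\kappa>1$, the \emph{multiscale GCM} is
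\begin{equation}\label{multi}
M_n=\sum_{k=0}^{\lceil\log_2n\rceil}R_k^\kappa\,\chi\Big(\sqrt{(\hat Q_k)_+}\big/R_k\Big),\qquad
\chi(x)=\int_0^x\kappa t^{\kappa-1}(1-|\log_2t|)_+\,dt .
\end{equation}
Its $k$th term responds only to projections of size comparable to $R_k$. When the spaces approximate the signal well, its score is close to $\tau^{\kappa/2}$.

\section{Main results: ARE limits}\label{sec:main}

\subsection{Linear Model}

Let $u=\tilde X_j/\|\tilde X_j\|$. The laws $(tu,1)$ belong to $\cP_s$ for small $t$. They are linear models whenever $h_0$ is affine, for example with independent features, and are partially linear otherwise. Define the \emph{linear efficiency}
\[
\lambda(T)=\liminf_{t\downarrow0}e_T(tu,1).
\]
LOCO has $\lambda=1$, and the formulas of~\cite{ZR} give $\lambda=4$ for GCM.

\begin{theorem}\label{thm:lin}
Every estimator that is root-$n$ on $\cP_s$ has $\lambda(T)\le4$.
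\end{theorem}

So no new score improves on GCM at weak linear signals. It remains to find the cost of each value of $\lambda$ outside the linear model.

\subsection{Non-linear Additive Model and Interactions}

For $b>0$ define
\begin{equation}\label{q}
q(a,b)=\begin{cases}
1+b&\text{if } b\le\frac1{2a}-1,\\[2pt]
\frac1{2a}&\text{if } b>\frac1{2a}-1\text{ and }a\ge\frac14,\\[2pt]
2+b\,\frac{1-4a}{1-2a}&\text{if } b>\frac1{2a}-1\text{ and }a<\frac14 .
\end{cases}
\end{equation}
This function is continuous, and $1<q(a,b)\le1+b$. The \emph{critical efficiency} is
\[
\lambda^*=4\big/q\big(a,\tfrac d{4s}\big)^2 .
\]

\begin{theorem}\label{thm:lower}
Let $T$ be root-$n$ on $\cP_s$, with $\lambda(T)>\lambda^*$. For every $\gamma<\sqrt{\lambda(T)/\lambda^*}-1$ there are alternatives $P_i\in\cP_s$ such that
\[
\tau(P_i)\to0\qquad\text{and}\qquad e_T(P_i)\le\tau(P_i)^\gamma .
\]
Consequently every estimator that is root-$n$ on $\cP_s$ has $\inf e_T\le\lambda^*$ over the alternatives in $\cP_s$.
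\end{theorem}

The proof has three steps. High efficiency in the linear model forces the score to decay slowly as the slope tends to zero. Root-$n$ consistency forces the score to change very little when a much larger oscillating signal is added. Near that oscillating signal, the score is therefore dominated by a tiny linear component, which can only be estimated with a large relative error.

Neither the threshold nor the exponent can be improved.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] For every $\lambda<\lambda^*$, some multiscale GCM $M$ is root-$n$ on all of $\cP$ and has $e_M\ge\lambda$ at every alternative in $\cP_s$.
\item[(ii)] Let $\lambda\in[\lambda^*,4]$ and $\gamma>\sqrt{\lambda/\lambda^*}-1$. For some multiscale GCM $M$, the estimator $T=M+\min(|\hat\theta|,1)^{2/\sqrt\lambda}$ is root-$n$ on $\cP$ and has $\lambda(T)\ge\lambda$. For some $c>0$ it satisfies $e_T\ge c\,\tau^\gamma$ at every alternative in $\cP_s$.
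\end{enumerate}
\end{theorem}

Hence the best worst-case efficiency over $\cP_s$ is exactly $\lambda^*$. The first case of \eqref{q} is $a\le2s/(4s+d)$, which includes the minimax regression rate $a=s/(2s+d)$. There
\[
\lambda^*=\Big(\frac{8s}{4s+d}\Big)^2 .
\]
The other two cases describe learners that are more accurate than smoothness alone would explain.

\begin{example}
Take the additive model and $a=1/4$. Then $\lambda^*=1$ for $s\le1/4$, $\lambda^*=64/25$ for Lipschitz components, and $\lambda^*=256/81$ for $s=2$. An estimator that keeps the full factor $4$ in the linear model has efficiency at most $\tau^{1/4-o(1)}$ at some Lipschitz components.
\end{example}

\subsection{Monotone Effects and the Single Index Model}

For two classes the price can be made arbitrarily small.

\begin{theorem}\label{thm:shape}
Let $\cA\subset\cP$ be one of the following classes:
\begin{enumerate}
\item[(a)] $f_0(x)=g(x_{-j})+f_j(x_j)$ with $f_j$ monotone;
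\item[(b)] $f_0(x)=\eta(x^T\beta)$ with $|\beta|\le B_0$ and $\|\eta^{(i)}\|_\infty\le B_i$ for all $i\ge1$, where the constants $B_i$ are given.
\end{enumerate}
For every $\lambda<4$, some multiscale GCM is root-$n$ on $\cP$ and has efficiency at least $\lambda$ at every alternative in $\cA$.
\end{theorem}

Case (a) needs no analogue of the correlation condition (A) of~\cite{ZR}, and case (b) does not need a monotone link. By Theorem~\ref{thm:lin}, the constant $4$ in case (a) is best possible.

\section{Extension to unrestricted regression functions}\label{sec:ext}

A model-agnostic method should be judged on all of $\cP$. In that case the optimal estimators are built from LOCO and GCM alone, and they do not use $P_X$.

\begin{theorem}\label{thm:free}
Consider estimators that are root-$n$ on $\cP$, and their efficiencies at all alternatives in $\cP$.
\begin{enumerate}
\item[(i)] If $a\ge1/4$, every such estimator has $\inf e_T\le16a^2$. The estimator $\hat\tau_+^{1/(4a)}$ is root-$n$ and has $e_T\equiv16a^2$.
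\item[(ii)] If $a\ge1/4$ and $16a^2<\lambda\le4$, then
\[
T=\hat\tau_+^{1/(4a)}+\min(|\hat\theta|,1)^{2/\sqrt\lambda}
\]
is root-$n$, has $\lambda(T)\ge\lambda$, and satisfies $e_T\ge c\,\tau^{\sqrt\lambda/(4a)-1}$ for some $c>0$. No root-$n$ estimator with linear efficiency at least $\lambda$ satisfies such a bound with a smaller exponent.
\item[(iii)] If $a<1/4$, every such estimator has $\inf e_T=0$.
\end{enumerate}
The negative statements hold even when only additive alternatives are considered.
\end{theorem}

At $a=1/4$ this gives \eqref{headline} and shows that LOCO has the best possible worst-case efficiency. The optimal score is also unique to first order.

\begin{theorem}\label{thm:unique}
Let $a\ge1/4$ and $d/(4s)>1/(2a)-1$. Let $T$ be root-$n$ on $\cP_s$, with $e_T\ge16a^2$ at every alternative in $\cP_s$. Then there is one constant $c\in(0,\infty)$ such that
\[
\lim_{t\downarrow0}\ \frac{|\psi(tw,1)|}{\tau(tw,1)^{1/(4a)}}=c
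\]
for every nonzero $w\in\cF_s$ with $E[w\mid X_{-j}]=0$.
\end{theorem}

With $n^{-1/4}$ learners, an estimator that is never less efficient than LOCO therefore estimates a multiple of LOCO at these weak signals, up to sign and lower-order terms.

\section{Conclusion}\label{sec:conc}

The factor $4$ found in~\cite{ZR} is the largest possible gain at weak linear signals. With $n^{-1/4}$ learners and unrestricted signals, no part of it can be kept without an unbounded loss elsewhere. Smoothness or faster learners recover exactly the factor $\lambda^*$.

These conclusions concern the relative variability of importance estimators. They do not bound the power of tests of other kinds, such as that of~\cite{PCM}. The lower bounds hold even for a known design. We do not know whether Theorems~\ref{thm:upper} and~\ref{thm:shape} remain true in full for an unknown one.

\appendix

\section{Mean and variance of the estimators}

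For a random variable, $\|\cdot\|_2$ denotes the root mean square. Constants $c,C>0$ may change from line to line. They do not depend on $n$, the law in $\cP$, the fits, or the scales $R_k$ and $R$. Limits are taken at a fixed law along an arbitrary sequence of admissible fits.

We use the following form of the delta method. Say that $Z_n$ is \emph{linear at $z$ with variance $\varsigma^2$} if $Z_n-z$ is the sum of three terms: an average of centered i.i.d.\ variables of variance $\varsigma^2$, a deterministic $O(n^{-1/2})$ term, and a term that is $o(n^{-1/2})$ in $\|\cdot\|_2$. Then $n(Z_n-z)^2$ is uniformly integrable. If $G$ is differentiable at $z$ and $\sup_{x\ne z}|G(x)-G(z)|/|x-z|<\infty$, then
\begin{equation}\label{delta}
n\Var G(Z_n)\to G'(z)^2\varsigma^2 .
\end{equation}
Indeed, the Taylor remainder is $Z_n-z$ times a bounded factor that tends to zero in probability.

\subsection{GCM and LOCO statistics}

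\begin{lemma}\label{lem:basic}
The estimator $\hat\theta$ is root-$n$ on $\cP$ and is linear at $\theta$ with variance $\varsigma^2=\Var\{\tilde X_j(Y-g_0)\}$. If $a\ge1/4$, then $\hat\tau$ and $U=\hat\tau_+^{\alpha}$, where $\alpha=1/(4a)$, are root-$n$ on $\cP$. The score of $U$ is $\tau^\alpha$, and $\RV_U=\alpha\RV_{loco}$.
\end{lemma}

\begin{proof}
Put $r=n^{-a}\ge n^{-1/2}$. The biases of $\hat\theta$ and $\hat\tau$ are
\[
E[(\hat h-h_0)(\hat g-g_0)]\qquad\text{and}\qquad\|\hat g-g_0\|^2-\|\hat f-f_0\|^2 .
\]
Both are at most $r^2$ in absolute value, and the first vanishes if $\hat h=h_0$. All regression functions and fits are bounded, and $E[Y^2\mid X]\le2$. So each summand has bounded variance, and it differs from its version with exact fits by $O(r)$ in $\|\cdot\|_2$. This proves the claims on $\hat\theta$. For $a\ge1/4$ it also shows that $\hat\tau$ is root-$n$ and linear at $\tau$, with variance $\Var(\tilde f_0^2+2\epsilon\tilde f_0)=\tau^2\RV_{loco}^2$ when $\tau>0$.

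The LOCO summand is $(\hat f-\hat g)(2Y-\hat f-\hat g)$, and $\|\hat f-\hat g\|\le\sqrt\tau+2r$. Hence
\[
\|\hat\tau-\tau\|_2\le C\big(\sqrt{\tau/n}+r^2\big).
\]
Since $1/2<\alpha\le1$, we have $|x_+^\alpha-\tau^\alpha|\le|x-\tau|^\alpha$, and also $|x_+^\alpha-\tau^\alpha|\le\tau^{\alpha-1}|x-\tau|$ when $\tau>0$. If $\tau\le r^2$, the first bound gives $\|U-\tau^\alpha\|_2\le Cr^{2\alpha}=Cn^{-1/2}$. If $\tau>r^2$, the second gives
\[
\|U-\tau^\alpha\|_2\le C(\tau^{\alpha-1/2}n^{-1/2}+r^{2\alpha})\le Cn^{-1/2}.
\]
The formula for $\RV_U$ follows from \eqref{delta}.
\end{proof}

\begin{lemma}\label{lem:add}
Let $1\le m<\kappa$, and let $\cA\subset\cP$ contain $(tu,1)$ for all small $t>0$. Let $U$ be root-$n$ on $\cP$, with $\psi_U\ge c\tau^{\kappa/2}$ and $\sqrt{v_U}\le C\tau^{(\kappa-1)/2}$ at the alternatives in $\cA$. Then $T=U+\min(|\hat\theta|,1)^m$ is root-$n$ on $\cP$, has $\lambda(T)\ge4/m^2$, and has $e_T\ge c'\tau^{\kappa/m-1}$ at the alternatives in $\cA$.
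\end{lemma}

\begin{proof}
The map $x\mapsto\min(|x|,1)^m$ is Lipschitz and $|\theta|\le1/2$. So $T$ is root-$n$, with score $\psi_T=\psi_U+|\theta|^m$. By \eqref{delta},
\[
\sqrt{v_T}\le\sqrt{v_U}+m|\theta|^{m-1}\varsigma .
\]
If $m=1$ and $\theta=0$, this holds with $0^0=1$, because a $1$-Lipschitz map does not increase variance. On $\cA$ we have $|\theta|^{m-1}\le\psi_T^{1-1/m}$, so
\[
\RV_T\le C\tau^{-1/2}+C\psi_T^{-1/m}\le C\tau^{-\kappa/(2m)} .
\]
At $(tu,1)$ we have $\tau=t^2$ and $\theta=t\|\tilde X_j\|$, and $\varsigma\to\|\tilde X_j\|$ as $t\to0$. Hence
\[
\RV_T(tu,1)\le Ct^{\kappa-1-m}+m\varsigma/\theta=(m+o(1))/t .
\]
Both efficiency claims now follow from \eqref{locoRV}.
\end{proof}

\subsection{Multiscale GCM statistic}

Say that $\cA\subset\cP$ has \emph{size} $b$ if for every $\delta>0$ there are spaces $V_k$ as in Section~\ref{sec:multi} such that, for all $k\ge0$ and all laws in $\cA$,
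\begin{equation}\label{size}
\dim V_k\le C_\delta R_k^{-4b},\qquad \|\tilde f_0-\Pi_k\tilde f_0\|\le\delta\max(R_k,\sqrt\tau).
\end{equation}

\begin{lemma}\label{lem:multi}
Suppose that \eqref{size} holds with $\delta\le1/3$, and let $\kappa>q(a,b)$. Then the estimator $M$ in \eqref{multi} is root-$n$ on $\cP$. At every alternative in $\cA$,
\[
|\psi_M\tau^{-\kappa/2}-1|\le C_\kappa\delta,\qquad \sqrt{v_M}\le\sigma(\kappa+C_\kappa\delta)\tau^{(\kappa-1)/2},
\]
where $C_\kappa$ depends only on $\kappa$. In particular, if $\cA$ has size $b$ and $\lambda<4/q(a,b)^2$, some multiscale GCM has $e_M\ge\lambda$ at every alternative in $\cA$.
\end{lemma}

\begin{proof}
\emph{Step 1: one scale.} The vector $\xi_i$ has mean $\vartheta$. Its covariance is at most $5I$, since $E[(Y-\hat f)^2\mid X]\le5$. Bessel's inequality gives $|\hat\vartheta-\vartheta|\le n^{-a}$. Write
\[
\hat Q_k-Q_k=\ell_k+D_k,\qquad \ell_k=2\langle\vartheta,\bar\xi-\vartheta\rangle,\qquad \|\ell_k\|_2\le C\sqrt{Q_k/n}.
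\]
For the two versions of $\hat Q_k$, the remainder $D_k$ equals
\[
\frac1{n(n-1)}\sum_{i\ne i'}\langle\xi_i-\vartheta,\xi_{i'}-\vartheta\rangle
\qquad\text{and}\qquad
2\langle\hat\vartheta-\vartheta,\bar\xi-\vartheta\rangle-|\hat\vartheta-\vartheta|^2 .
\]
Their norms are at most $C\sqrt{\dim V_k}/n$ and $Cn^{-2a}$. Thus $\|D_k\|_2\le C\min(R_k^{-2b}n^{-1},n^{-2a})$.

Let $G_k(x)=R_k^\kappa\chi(\sqrt{x_+}/R_k)$. The derivative $\chi'$ is Lipschitz and supported on $[1/2,2]$. So $G_k$ is continuously differentiable, and
\[
0\le G_k\le CR_k^\kappa,\qquad |G_k'|\le CR_k^{\kappa-2},\qquad |G_k(x+y)-G_k(x)|\le CR_k^{\kappa-1}|y|/\sqrt x\quad(x>0).
\]
Apply the last bound to $\ell_k$, which vanishes if $Q_k=0$, and the first two to $D_k$. This gives
\[
\|G_k(\hat Q_k)-G_k(Q_k)\|_2\le CR_k^{\kappa-1}n^{-1/2}+CR_k^\kappa\min\big(1,\ R_k^{-2-2b}n^{-1},\ R_k^{-2}n^{-2a}\big).
\]
Bound the minimum by a weighted geometric mean. In the three cases of \eqref{q}, use the respective weights
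\[
\big(\tfrac12,\tfrac12,0\big),\qquad\big(1-\tfrac1{4a},0,\tfrac1{4a}\big),\qquad\big(0,\tfrac{1-4a}{2-4a},\tfrac1{2-4a}\big).
\]
In each case the mean equals $R_k^{-q}n^{-1/2}$, where $q=q(a,b)$. Therefore
\begin{equation}\label{term}
\sqrt n\,\|G_k(\hat Q_k)-G_k(Q_k)\|_2\le CR_k^{\kappa-q}.
\end{equation}

\emph{Step 2: summing the scales.} Put $\psi_M=\sum_{k\ge0}G_k(Q_k)$, which vanishes when $\tau=0$. The bounds \eqref{term} are summable, and the terms omitted from \eqref{multi} total $O(1/n)$. So $M$ is root-$n$ on $\cP$.

For fixed $k$ we have $\|D_k\|_2=O(1/n)$. Also, $\ell_k$ is twice the centered average of $(\Pi_k\tilde f_0)(\epsilon+f_0-\hat f)$, and $\|(\Pi_k\tilde f_0)(f_0-\hat f)\|\to0$ by dominated convergence. Hence $\hat Q_k$ is linear at $Q_k$ with variance $4\sigma^2Q_k$. By Minkowski's inequality, \eqref{delta} and the domination \eqref{term},
\[
\sqrt{v_M}\le\sigma\sum_{k\ge0}R_k^{\kappa-1}\chi'(x_k/R_k),\qquad x_k=\sqrt{Q_k}.
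\]

\emph{Step 3: comparison with $\tau$.} Let $x=\sqrt\tau\in(0,1]$. Since $\sum_{k\ge0}(1-|k+\log_2t|)_+=1$ for $t\in(0,1]$,
\[
\sum_kR_k^\kappa\chi(x/R_k)=x^\kappa,\qquad \sum_kR_k^{\kappa-1}\chi'(x/R_k)=\kappa x^{\kappa-1}.
\]
By \eqref{size}, $0\le x-x_k\le\delta\max(R_k,x)$. Replacing $x$ by $x_k$ therefore leaves the $k$th terms unchanged if $x\le R_k/2$ or $x\ge3R_k$. At most three indices remain. For them, $x/3<R_k<2x$ and $|x-x_k|/R_k\le3\delta$. Since $\chi$ and $\chi'$ are Lipschitz, the two sums change by at most $C_\kappa\delta x^\kappa$ and $C_\kappa\delta x^{\kappa-1}$. This proves the two bounds.

For small $\delta$, \eqref{locoRV} now gives $e_M\ge4(1-C_\kappa\delta)^2/(\kappa+C_\kappa\delta)^2$. Choose $\kappa$ close to $q$, and then $\delta$ small.
\end{proof}

\section{Two constraints on every root-$n$ score}

In this section $T$ is root-$n$ on $\cP_s$, with score $\psi$. Note that $\cF_s$ is convex and symmetric.

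\subsection{An efficient score varies slowly}

\begin{lemma}\label{lem:CR}
Let $f,f+w\in\cF_s$, fix $\sigma^2\in[1/2,1]$, and write $\psi_t=\psi(f+tw,\sigma^2)$ for $t\in[0,1]$.
\begin{enumerate}
\item[(i)] $|\psi_1-\psi_0|\le A\|w\|$, where $A=\sqrt{2C_T}$.
\item[(ii)] If $\RV_T(f+tw,\sigma^2)\le B(t)$ on $[0,1]$ for a continuous function $B$, then
\[
\big|\log|\psi_1|-\log|\psi_0|\big|\le\frac{\|w\|}\sigma\int_0^1B(t)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\|w\|>0$, and cut an interval $[t',t'']\subset[0,1]$ into $J=\lceil\|w\|n^a\rceil$ equal pieces. On each piece, give the estimator the exact regressions of the law at the left endpoint. Conditional expectation is a contraction, so these fixed fits are admissible throughout the piece.

Let $\mu(t)=E_tT_n$ and $v_n(t)=n\Var_t(T_n)\le C_T$. Since $w$ is bounded, the likelihood ratio with respect to the left endpoint is a smooth map from $t$ into $L^2$. Hence $\mu$ can be differentiated under the integral on each piece. The Fisher information is $n\|w\|^2/\sigma^2$, so the Cram\'er--Rao inequality gives $|\mu'(t)|\le\|w\|\sqrt{v_n(t)}/\sigma$. At both ends of each piece, $|\mu(t)-\psi_t|\le\sqrt{C_T/n}$. Thus
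\[
|\psi_{t''}-\psi_{t'}|\le\frac{\|w\|}\sigma\int_{t'}^{t''}\sqrt{v_n(t)}\,dt+2J\sqrt{C_T/n}.
\]
The last term tends to zero because $a<1/2$. This proves (i), and shows that $\psi_t$ is Lipschitz in $t$.

In case (ii), $\psi_t$ never vanishes and $\limsup_n\sqrt{v_n(t)}\le B(t)|\psi_t|$. The reverse Fatou lemma gives
\[
|\psi_{t''}-\psi_{t'}|\le\frac{\|w\|}{\sigma}\int_{t'}^{t''}B(t)|\psi_t|\,dt .
\]
So the Lipschitz function $\log|\psi_t|$ has derivative at most $\|w\|B(t)/\sigma$ in absolute value almost everywhere.
\end{proof}

By (i) and $\psi(0,\sigma^2)=0$, the function $\psi(\cdot,\sigma^2)$ is $A$-Lipschitz and bounded by $A$ on $\cF_s$. Extend it to $L^2(P_X)$ by $f\mapsto\inf_{f'\in\cF_s}\{\psi(f',\sigma^2)+A\|f-f'\|\}$ and truncate to $[-A,A]$. The resulting function $\bar\psi(\cdot,\sigma^2)$ has the same two properties.

\subsection{A root-$n$ score nearly ignores oscillating signals}

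Fix $\zeta\in(0,1)$, and put $b'=(1-\zeta)d/(4s)$ and $q'=q(a,b')$. For small $R>0$ let $L=\lceil R^{-(1-\zeta)/s}\rceil$ and $K=L^d$, so that $\sqrt K\asymp R^{-2b'}$. With independent standard normal variables $Z_k,Z_k'$, define
\[
W(x)=K^{-1/2}\sum_{k\in\{1,\dots,L\}^d}\big\{Z_k\cos(2\pi k\cdot x_S)+Z_k'\sin(2\pi k\cdot x_S)\big\}.
\]
We need three facts.

\emph{(W1)} The covariance $\Gamma(x,y)=K^{-1}\sum_k\cos(2\pi k\cdot(x_S-y_S))$ has $\Gamma(x,x)=1$ and $\iint\Gamma^2\,dx\,dy=1/(2K)$. Hence $E\,\Gamma(X,X')^2\le C/K$ for independent $X,X'\sim P_X$.

\emph{(W2)} We have $\int W^2dx=\sum_k(Z_k^2+Z_k'^2)/(2K)$ and $\int W\,dx_j=0$. Also, $\|\tilde W\|$ is the distance from $W$ to the functions of $x_{-j}$. The bounds on the density therefore give constants $c_0,C_0>0$ such that
\[
c_0\le\|\tilde W\|\le\|W\|\le C_0
\]
with probability tending to one as $R\to0$. The map from the coefficients to $W\in L^2(P_X)$ is $CK^{-1/2}$-Lipschitz.

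\emph{(W3)} For every $D>0$, $\Pr(\rho W\notin\cF_s/4)=O(R^D)$ uniformly in $\rho\in[0,R]$. To see this, use Bernstein's inequality $\|\partial_iW\|_\infty\le2\pi L\|W\|_\infty$. It gives $\|W\|_{C^s}\le CL^s\|W\|_\infty$, and so $\|\rho W\|_{C^s}\le CR^\zeta\|W\|_\infty$. It also shows that $|W|\ge\|W\|_\infty/2$ on a set of volume $c/K$. Hence, for every $l\ge1$,
\[
E\|W\|_\infty^l\le C2^lK\,E\!\int|W|^ldx\le C_lK .
\]
Markov's inequality with large $l$ proves the claim.

\begin{lemma}\label{lem:hide}
For all small $R$ and all $t\ge0$ with $tu\in\cF_s/4$,
\[
E\big|\bar\psi(tu+RW,1-R^2)-\psi(tu,1)\big|\le C_1R^{q'},
\]
where $C_1$ does not depend on $R$ or $t$.
\end{lemma}

\begin{proof}
We move variance from the noise into the signal in $N$ steps. Take $N=1$ if $(a,b')$ falls in one of the first two cases of \eqref{q}. In the third case take $N=\lceil R^{2-4ab'/(1-2a)}\rceil$, where the exponent is negative. Put
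\[
r=R/\sqrt N,\qquad n=\big\lfloor c_*\min(r^{-1/a},\sqrt K/r^2)\big\rfloor ,
\]
with a small constant $c_*>0$ such that $C_0r\le n^{-a}$. In the third case $r\asymp R^{2ab'/(1-2a)}$, and the two terms of the minimum have the same order. In all three cases,
\begin{equation}\label{budget}
N/\sqrt n\asymp N\max(r^{1/(2a)},rR^{b'})\asymp R^{q'}.
\end{equation}

\emph{One step.} Let $f\in\cF_s/2$ and $\nu\in[3/4,1]$, and put $\Psi=\bar\psi(f+rW,\nu-r^2)$. We claim that
\begin{equation}\label{step}
E|\Psi-\psi(f,\nu)|\le C/\sqrt n .
\end{equation}
In experiment 0, draw $n$ observations from $(f,\nu)$. In experiment 1, draw $W$ and then draw $n$ observations from $(f+rW,\nu-r^2)$. Given the covariates, both response vectors are Gaussian with the same mean. Their covariances are $\nu I$ and $\nu(I+H)$, where
\[
H=\frac{r^2}\nu\big\{(\Gamma(X_i,X_{i'}))_{i,i'}-I\big\}.
\]
The matrix $H$ has zero diagonal, and its eigenvalues are at least $-r^2/\nu\ge-1/2$. We have $x-\log(1+x)\le x^2$ for $x\ge-1/2$. By (W1), the Kullback--Leibler divergence of the sample in experiment 1 from the sample in experiment 0 is therefore at most
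\[
\tfrac12E\|H\|_F^2\le Cn^2r^4/K\le Cc_*^2 .
\]
For small $c_*$, Pinsker's inequality bounds their total variation distance by $0.1$.

In both experiments, give $T_n$ the exact regressions of $(f,\nu)$. Let $z=\sqrt{10C_T/n}$. The event $|T_n-\psi(f,\nu)|>z$ has probability at most $0.1$ in experiment 0, and hence at most $0.2$ in experiment 1.

By (W2) and (W3), with probability at least $0.9$ the law $(f+rW,\nu-r^2)$ lies in $\cP_s$ and the same fits are admissible at it. So $|T_n-\Psi|>z$ also has probability at most $0.2$ in experiment 1. It follows that $|\Psi-\psi(f,\nu)|\le2z$ with probability at least $0.6$.

Finally, the Gaussian Poincar\'e inequality bounds the variance of a Lipschitz function of a standard normal vector by its squared Lipschitz constant. With (W2), this gives $\Var\Psi\le Cr^2/K\le C/n$. Chebyshev's inequality now yields $|E\Psi-\psi(f,\nu)|\le C/\sqrt n$, and \eqref{step} follows.

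\emph{Iteration.} Let $W_1,\dots,W_N$ be independent copies of $W$. Put $F_i=tu+r(W_1+\dots+W_i)$ and $\nu_i=1-ir^2$. Then $F_i$ has the law of $tu+r\sqrt i\,W$, so $F_i\in\cF_s/2$ except with probability $O(R^D)$. Apply \eqref{step} conditionally on $F_i$, and use $|\bar\psi|\le A$ on the exceptional event:
\[
E|\bar\psi(F_{i+1},\nu_{i+1})-\bar\psi(F_i,\nu_i)|\le C/\sqrt n+O(R^D).
\]
Sum over $0\le i<N$, take $D$ large, and use \eqref{budget}.
\end{proof}

We use the lemma as follows. Put $\Delta=4C_1R^{q'}$, and let $t=t(R)$ satisfy $tu\in\cF_s/4$. Apply Markov's inequality at the slopes $0$ and $t$; each application fails with probability at most $1/4$. Together with (W2) and (W3), this gives for all small $R$ a realization $w$ of $W$ with $Rw\in\cF_s/4$, $c_0\le\|\tilde w\|\le C_0$, and
\begin{equation}\label{pair}
|\psi(Rw,1-R^2)|\le\Delta,\qquad |\psi(tu+Rw,1-R^2)-\psi(tu,1)|\le\Delta .
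\end{equation}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:lin}}

Assume $\lambda(T)>0$, and take any $m>2/\sqrt{\lambda(T)}$. Since $\RV_{loco}(tu,1)=(2+o(1))/t$, there is $t_0>0$ with $\RV_T(tu,1)\le m/t$ for $0<t\le t_0$. Lemma~\ref{lem:CR}(ii), on the segment from $tu$ to $t_0u$, gives
\begin{equation}\label{growth}
|\psi(tu,1)|\ge|\psi(t_0u,1)|\,(t/t_0)^m=c_1t^m,\qquad 0<t\le t_0,
\end{equation}
with $c_1>0$. Lemma~\ref{lem:CR}(i) gives $|\psi(tu,1)|\le At$. Hence $m\ge1$, and so $\lambda(T)\le4$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $q=q(a,d/(4s))$, so that $\sqrt{\lambda(T)/\lambda^*}=q\sqrt{\lambda(T)}/2>1$. By continuity of \eqref{q}, we can choose $m>2/\sqrt{\lambda(T)}$ and $\zeta>0$ such that
\[
q'/m-1>\max(\gamma,0).
\]
Put $t=(4\Delta/c_1)^{1/m}$. Then $t\asymp R^{q'/m}=o(R)$, and \eqref{growth} gives $|\psi(tu,1)|\ge4\Delta$ for small $R$. By \eqref{pair},
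\[
|\psi(Rw,1-R^2)|\le\Delta,\qquad|\psi(tu+Rw,1-R^2)|\ge3\Delta .
\]
The segment between these two laws lies in $\cP_s$ and has length $t$. Since $t=o(R)$ and $c_0\le\|\tilde w\|\le C_0$, we have $\tau\asymp R^2$ along it.

Suppose that $\RV_T\le1/(2t)$ on the whole segment. Then Lemma~\ref{lem:CR}(ii) gives $\log3\le1/(2\sigma)\le1/\sqrt2$, which is false. So some law $P$ on the segment has $\RV_T(P)>1/(2t)$. By \eqref{locoRV},
\[
e_T(P)\le32t^2/\tau(P)\le C\tau(P)^{q'/m-1}\le\tau(P)^\gamma
\]
for small $R$. Letting $R\to0$ proves the first claim.

For the second claim, if $\lambda(T)>\lambda^*$ we have just shown that $\inf e_T=0$. Otherwise $\inf e_T\le\lambda(T)\le\lambda^*$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Partition $[0,1]^d$ into equal cubes whose side is a small multiple of $(\delta R_k)^{1/s}$. By Taylor's theorem, a piecewise polynomial $\pi(x_S)$ of degree less than $s$ approximates $f_S$ uniformly within $\delta R_k$. Let $V_k$ consist of the functions $\tilde\pi$, over all such piecewise polynomials. Then
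\[
\dim V_k\le C_\delta R_k^{-d/s},\qquad \|\tilde f_0-\tilde\pi\|\le\|f_S-\pi\|\le\delta R_k .
\]
Thus $\cP_s$ has size $b=d/(4s)$, and (i) follows from Lemma~\ref{lem:multi}.

For (ii), put $m=2/\sqrt\lambda\in[1,q(a,b)]$. Choose $\kappa>q(a,b)$ with $\kappa/m-1\le\gamma$, and then $\delta\le1/3$ with $C_\kappa\delta\le1/2$. By Lemma~\ref{lem:multi}, the estimator $U=M$ satisfies the hypotheses of Lemma~\ref{lem:add} with $\cA=\cP_s$. That lemma gives the claim, since $\tau\le1$.\qed

\subsection{Proof of Theorem \ref{thm:shape}}

Since $q(a,b)\le1+b$, Lemma~\ref{lem:multi} reduces the theorem to showing that $\cA$ has size $b$ for every $b>0$. In case (b), the class is bounded in $C^s([0,1]^p)$ for every $s$. The preceding construction gives size $p/(4s)$ for every $s$.

In case (a), we may assume that $f_j$ is nondecreasing and $\int_0^1f_j=0$. Then $|f_j|\le2$, and the lower bound on the density gives $\int f_j^2\le C\tau$. For $\delta'>0$, let $y_i=1-(1+\delta')^{-i}$, and stop at the first index $I$ with $1-y_I\le\delta'R_k^2$. Then $I\le C_{\delta'}(k+1)$ and $y_{i+1}-y_i=\delta'(1-y_{i+1})$.

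Approximate $\varphi=(f_j)_+$ on each cell by its value at the left endpoint. The squared Lebesgue error is at most
\[
\sum_{i<I}\delta'(1-y_{i+1})\{\varphi(y_{i+1})^2-\varphi(y_i)^2\}+4\delta'R_k^2\le\delta'\int\varphi^2+4\delta'R_k^2 .
\]
Treat the negative part with the reflected grid. Let $V_k$ consist of the functions $\tilde\pi$, where $\pi(x_j)$ is a step function on the union of the two grids. Then $\dim V_k\le C_{\delta'}(k+1)$ and $\|\tilde f_0-\Pi_k\tilde f_0\|^2\le C\delta'(\tau+R_k^2)$. For small $\delta'$ this is \eqref{size}, for every $b>0$.\qed

\subsection{Proof of Theorem \ref{thm:free}}

The positive statements follow from Lemma~\ref{lem:basic} and from Lemma~\ref{lem:add} with $\cA=\cP$, $\kappa=1/(2a)$ and $m=2/\sqrt\lambda$. The variance hypothesis of Lemma~\ref{lem:add} holds by \eqref{locoRV}.

An estimator that is root-$n$ on $\cP$ is root-$n$ on every $\cP_s$. Apply Theorem~\ref{thm:lower} with $d=1$. If $a\ge1/4$, then $\lambda^*=16a^2$ for all small $s$, which gives the negative statements in (i) and (ii). If $a<1/4$, then $\lambda^*\to0$ as $s\to0$, which gives (iii).\qed

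\subsection{Proof of Theorem \ref{thm:unique}}

Put $q=1/(2a)$, so that $\RV_T\le(q/2)\RV_{loco}$. Let $V$ be the span of $u$ and the function $w$ in the statement. Small nonzero elements $f\in V$ lie in $\cF_s$ and have $\tau=\|f\|^2$. They also have $\Var(f^2)\le C\|f\|^4$, since all norms on $V$ are equivalent. Hence
\[
\RV_T(f,1)\le q/\|f\|+C .
\]
Define $\Phi(f)=\log|\psi(f,1)|-q\log\|f\|$.

Take small nonzero $f,f'\in V$ with $\Lambda=\log(\|f\|/\|f'\|)\ge1$. Join them in $V$ by a logarithmic spiral that turns through an angle of at most $\pi$. (If $V$ is a line, first enlarge it to a plane using another centered element of $\cF_s$.) The spiral has length at most $C\|f\|$, and the integral of $1/\|\cdot\|$ along it is at most $\sqrt{\Lambda^2+\pi^2}\le\Lambda+\pi^2/(2\Lambda)$. Apply Lemma~\ref{lem:CR}(ii) to inscribed polygons and pass to the limit:
\[
\Phi(f')\ge\Phi(f)-q\pi^2/(2\Lambda)-C\|f\| .
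\]
Let $f'\to0$ and then $f\to0$. This shows that $\Phi$ has a limit in $(-\infty,\infty]$ at the origin of $V$. Since $u\in V$, the limit does not depend on $w$.

It remains to show that the limit is finite. Choose $\zeta$ so small that $q'=q$. Put $t=c_0R/2$, and let $w_R$ be the realization in \eqref{pair}. On the segment from $Rw_R$ to $tu+Rw_R$ we have $\sqrt\tau\ge c_0R/2$, so $\RV_T\le C/R$ by \eqref{locoRV}. Lemma~\ref{lem:CR}(ii) gives
\[
|\psi(tu+Rw_R,1-R^2)|\le C|\psi(Rw_R,1-R^2)|\le C\Delta .
\]
By \eqref{pair}, $|\psi(tu,1)|\le C\Delta\le Ct^q$. Thus $\Phi(tu)$ is bounded above as $t\to0$.\qed

\end{document}
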